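# A Short Proof of the Complexity Dichotomy for a Dial-a-Ride Type Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Intersection Unit Stop Number Problem, single-seat requests that all cross one segment of a circuit are assigned to vehicles of capacity $C$ so as to minimize the total number of stops. Baïou, Colares, and Kerivin proved that the problem is solvable in linear time for $C\le 2$, and that it is NP-hard on planar bipartite graphs for $C=3$ and for every fixed $C\ge5$. Their hardness proof consists of two reductions from planar 3-dimensional matching. We replace both by one reduction from vertex cover, which uses a single gadget and a pigeonhole argument. It works for every fixed $C\ge3$, including the case $C=4$ that they conjectured, and it produces simple planar bipartite graphs of maximum degree 3.

*Keywords:* Combinatorial optimization, dial-a-ride, computational complexity, edge partition, vertex cover

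## 1. Introduction

An autonomous shuttle running on a circuit loses time and energy whenever it pulls into a station. The operator of a fleet therefore wants passengers who use the same stations to travel together. This leads to the Stop Number Problem of Pimenta et al. (2017). We consider the restricted version studied by Baïou et al. (2022), and give a short proof of how its complexity depends on the capacity of the vehicles.

### 1.1. The Unit Stop Number Problem

An instance has stations $V=\{1,\dots,n\}$, a set $E$ of $m$ demands, and a positive integer capacity $C$. Demand $e$ needs one seat from station $o_e$ to station $d_e>o_e$. Regarding $e$ as an edge between these stations gives the *associated graph* $G=(V,E)$. This graph may have parallel edges, and we assume that it has no isolated nodes. For $F\subseteq E$, we write $V(F)$ for the set of endpoints of the edges in $F$.

Demand $e$ *intersects* station $v$ if $o_e\le v<d_e$. A solution to the *Unit Stop Number Problem (USNP)* partitions $E$ into any number of loads $E_1,\dots,E_p$, one per vehicle, so that no load has more than $C$ demands intersecting the same station. The aim is to minimize the number of stops, $\sum_i|V(E_i)|$. *Intersection-USNP (I-USNP)* is the case in which some station is intersected by every demand.

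### 1.2. Literature review

The main complexity result of Baïou et al. (2022) has three parts, which we number as in that preprint. Their Theorem 1 solves I-USNP in $O(m)$ time for $C=2$. Their Theorems 2 and 3 prove NP-hardness on planar bipartite graphs for odd $C\ge3$ and for even $C\ge6$, respectively. The case $C=4$ is their Conjecture 1. Both reductions start from planar 3-dimensional matching (Dyer and Frieze, 1986). They subdivide edges and attach pendant paths, with lengths that depend on the parity of $C$ and on the type of each element.

Earlier, Dyer and Frieze (1985) proved that, for each fixed $k\ge3$, it is NP-complete to decide whether the edges of a planar bipartite graph can be partitioned into connected subgraphs with exactly $k$ edges. This gives the case $C=3$ of I-USNP. It does not directly give larger capacities, because a load containing a cycle makes fewer stops than a tree with as many edges. Bulteau et al. (2016) studied such partitions of cubic graphs for $k=3$. Goldschmidt et al. (2003) proved the hardness, on general graphs, of the $k$-Edge-Partitioning Problem discussed in Section 2.2.

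### 1.3. Our contribution

We prove NP-hardness for every fixed $C\ge3$ by replacing each edge of a vertex cover instance with the same comb. The spine of the comb has one more edge than the comb has teeth, so the vehicles serving the tips of the teeth must leave a spine edge unserved. Serving the leftover edges amounts to choosing a vertex cover.

There are no parity cases or types of elements, and there is no need to determine the shape of an optimal solution. The earlier reductions need paths that are long enough to exclude short cycles, yet short enough for three of them to fit in one vehicle. This conflict is what excludes $C=4$. It does not arise here, since the spines may be as long as we wish.

The individual ingredients are known. Pendant paths that use up a vehicle's capacity, and the count in Lemma 1, appear in Baïou et al. (2022); see also Dyer and Frieze (1985). Removing short cycles by subdivision is a classical device (Poljak, 1974). The correspondence between vertex covers and edge partitions into stars is folklore, and Jana et al. (2026) recently used it for a star partition problem with vertex costs. The role of the comb is to retain this correspondence when the parts are not required to be stars.

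The only external result we use is the NP-completeness of vertex cover in planar graphs of maximum degree 3. For completeness, we also prove the cases $C\le2$, for which we claim no new idea.

## 2. Complexity analysis

We first express I-USNP in terms of $G$ alone.

**Remark 1.** Suppose that every demand intersects station $v'$. The capacity constraint at $v'$ then reads $|E_i|\le C$, and it implies the constraints at all other stations. Moreover, every bipartite graph without isolated nodes is associated with an I-USNP instance. Indeed, if the nodes of one color class $U$ are numbered first, then every demand intersects station $|U|$.

A *piece* is a connected subgraph of $G$ with at least one and at most $C$ edges. Let $\mu(G)$ be the least number of pieces whose edge sets partition $E$.

**Lemma 1.** *If the graph $G$ of an I-USNP instance has no cycle of length at most $C$, then the minimum number of stops is $m+\mu(G)$.*

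*Proof.* Splitting a load into its connected components does not change the number of stops, so we may assume that all loads are pieces. Every piece is a tree, and thus has one more node than it has edges. A partition into $p$ pieces therefore makes $m+p$ stops. $\square$

### 2.1. Polynomial cases

The next proof follows the plan of Baïou et al. (2022). The pairing of adjacent edges goes back to Kotzig (1957), and a linear-time algorithm for it was given by Masuyama and Ibaraki (1991).

**Theorem 1.** *For $C\le2$, I-USNP is solvable in $O(m)$ time.*

*Proof.* For $C=1$, each demand travels alone. Let $C=2$, and suppose that parallel demands $e,e'$ lie in different loads $A\cup\{e\}$ and $B\cup\{e'\}$, where $|A|,|B|\le1$. Let $X$ and $Y$ be the node sets of these loads. Replace the two loads by $\{e,e'\}$ and $A\cup B$. The new loads make at most $|X\cap Y|+|X\cup Y|=|X|+|Y|$ stops. Hence we may repeatedly give two parallel demands their own vehicle and delete them, until the graph is simple.

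By Lemma 1, it remains to minimize the number of pieces. A component with $r$ edges needs at least $\lceil r/2\rceil$ pieces. To attain this bound, root a spanning tree of the component and process its nodes, children before parents. At each node, pair up the incident edges that are still unpaired. If their number is odd, leave out the edge to the parent, which is still unpaired; at the root, leave out any one of them. An edge that is never paired was left out at both its ends. It cannot lead to the parent of both, so it was left out at the root. Thus at most one edge stays alone.

Radix sorting finds the parallel demands in $O(n+m)=O(m)$ time, and the pairing is also linear. $\square$

### 2.2. NP-hardness

A *vertex cover* of a graph $H$ is a set of nodes containing an end of every edge. Let $\tau(H)$ be the minimum size of such a set. Garey and Johnson (1977) proved that the following problem is NP-complete: given a simple planar graph $H$ of maximum degree at most 3 and an integer $b$, decide whether $\tau(H)\le b$.

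**Theorem 2.** *For every fixed $C\ge3$, I-USNP is NP-hard, even when $G$ is a simple planar bipartite graph of maximum degree 3.*

*Proof.* Let $H$ be as above, with its isolated nodes deleted. Construct $G$ by replacing each edge $uv$ of $H$ with a *comb* (see Figure 1), which consists of

- a *spine*, that is, a path of $2C$ edges from $u$ to $v$, and
- at each of the $2C-1$ inner nodes of the spine, a *tooth*, that is, a pendant path of $C-1$ edges.

The free end of a tooth is its *tip*. Let $t$ be the total number of teeth.

```
u---o---o---o---o---o---v
    |   |   |   |   |
    o   o   o   o   o
    |   |   |   |   |
    *   *   *   *   *
```

*Figure 1: The comb replacing the edge $uv$ when $C=3$. Asterisks mark the tips.*

The graph $G$ is simple and planar, has maximum degree 3, and is built in polynomial time. Every cycle of $G$ is a union of spines, so its length is a multiple of $2C$. Hence $G$ is bipartite and has no cycle of length at most $C$. By Remark 1 and Lemma 1, it defines an I-USNP instance with optimal value $m+\mu(G)$. We claim that

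$$\mu(G)=t+\tau(H). \tag{1}$$

For the upper bound, take a minimum vertex cover $W$ of $H$, and orient each spine as a directed path starting at a node of $W$. Each tooth, together with the spine edge leaving its attachment node, forms a piece. Only the first edge of each spine remains. Grouped by their starting nodes, these edges form at most $|W|$ stars, each with at most $3\le C$ edges. Thus $\mu(G)\le t+\tau(H)$.

For the lower bound, consider any partition into pieces. A piece containing a tip either lies within that tooth, or consists of the whole tooth and one adjacent spine edge. So exactly $t$ pieces contain a tip, and they use at most $2C-1$ of the $2C$ edges of each spine. Consequently, *every spine has an edge in a piece without a tip*.

Distinct nodes of $H$ are at distance at least $2C$ in $G$, so a piece $P$ contains at most one of them. Combs meet only at nodes of $H$. Therefore $P$ lies either in a single comb or in the combs at the one node of $H$ that it contains. In both cases, some node $v_P$ of $H$ is an end of every spine in which $P$ has an edge. As $P$ ranges over the pieces without a tip, the nodes $v_P$ thus form a vertex cover of $H$. There are hence at least $\tau(H)$ such pieces, which proves (1).

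It follows that $\tau(H)\le b$ if and only if the instance has a solution with at most $m+t+b$ stops. $\square$

The theorem also holds if $G$ is required to be connected. Indeed, $\tau$ can be computed component by component, and $G$ is connected whenever $H$ is.

In the *$k$-Edge-Partitioning Problem ($k$-EPP)*, the edges of a simple graph are to be partitioned into sets $E_i$ of size at most $k$ so as to minimize $\sum_i|V(E_i)|$. By Remark 1, on the graphs of Theorem 2 this is exactly I-USNP with $C=k$. All numbers in the reduction are polynomially bounded, which gives the following.

**Corollary 1.** *For every fixed $k\ge3$, $k$-EPP is strongly NP-hard on planar bipartite graphs of maximum degree 3.*

## 3. Concluding remarks

Theorems 1 and 2 classify I-USNP for every fixed capacity. Together they contain Theorems 1–3 and Conjecture 1 of Baïou et al. (2022).

The proof of Theorem 2 uses only two properties of the spine length: it is even, and it exceeds $C$. Taking longer spines, still with a tooth at every inner node, shows that Theorem 2 and Corollary 1 remain true when the girth is also required to exceed any fixed constant.
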